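# The Optimal Error of Nonstationary Model Reduction over Arbitrary Graphs Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest $\ell_2$-induced error that can be achieved when linear subsystems, interconnected over a directed graph with a one-step latency, are replaced by subsystems of prescribed orders on the same graph. The reduced order model may be time-varying with uniformly bounded matrices, or time-periodic with an unrestricted period. It is shown that this error cannot be computed, even approximately. The result holds when the full order system is time-invariant, its graph is acyclic, and the reduction consists in deleting one scalar link: no algorithm can distinguish the systems that admit an exact time-periodic reduction from those for which every reduction has a relative error above $10^{-3}$. Hence, no computable upper or lower bound is always within a finite factor of the optimum. For time-invariant full order systems, the optimal error becomes computable once a gain bound and a stability margin are imposed on the reduced order model.

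## 1 Introduction

A model reduction method is usually judged by comparing its error with the best error achievable at the same order. For a single stable linear time-invariant (LTI) system, the Hankel singular values make this comparison possible. The optimal error at order $r$ is at least $\sigma_{r+1}$, and balanced truncation (BT) has error at most $2\sum_{i>r}\sigma_i$ (Enns, 1984; Glover, 1984). The lower bound is a rank argument, so it also applies to linear time-varying (LTV) reduced order models. In particular, time variation never yields an exact reduction of a minimal LTI system.

Many methods reduce an interconnected system while keeping its structure; see Beck et al. (1996), Sandberg and Murray (2009), the survey of Cheng and Scherpen (2021), and the recent work of Leiter and Zelazo (2026). Abou Jaoude and Farhood (2017) develop BT for LTV subsystems over arbitrary directed graphs. They treat the links as states, so their method can delete a link, and their reduced order models may be time-periodic, eventually time-periodic, or general LTV systems. They prove upper bounds on the error, and they show that a strongly stable time-periodic system has generalized gramians with its own period. This framework raises two questions. Is there a counterpart of $\sigma_{r+1}$ that tells how far such a bound is from the optimum? And does the period of a system limit the period that a good reduced order model needs?

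We answer both questions in the negative, already for LTI full order systems. From any two-counter machine, we construct an acyclic LTI network $G$ with scalar links and one marked link. If the machine halts, then the marked link can be deleted with zero error by making the remaining gains time-periodic. Otherwise, every uniformly bounded LTV model that omits this link and keeps the others scalar has error above $10^{-3}\|G\|$, however much memory its subsystems have. A variant with two marked links and an absolute error gap works on one fixed graph. We also prove that time-periodic models approach the LTV optimum, and that the optimum is computable under a prescribed gain bound and stability margin. Deciding whether a given tolerance can be beaten is therefore exactly as hard as the halting problem.

The closest earlier results concern network coding. Dougherty et al. (2008) encode systems of polynomial equations in the scalar linear solvability of networks, and our construction borrows this idea. Li (2023) proves that network coding is undecidable, and Kühne and Yashfe (2022) prove undecidability results for exact and approximate representations of matroids. In those problems, the alphabet size or the dimension is unbounded. Here, every link carries one real number per time-step, and the unbounded quantities are the period and the gains.

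In control theory, it is undecidable whether a joint spectral radius is at most one (Blondel and Tsitsiklis, 2000), but that radius can still be computed to any accuracy. The simulation of machines by piecewise affine maps is also well known (Koiran et al., 1994; Blondel et al., 2001), as is the possibility of noise-tolerant simulation on unbounded domains (Graça et al., 2008). The new step here is to make a fixed tolerance on the induced norm enforce a polynomial recurrence on the gains, with a small *relative* error at every magnitude. To our knowledge, the optimal error of a linear model reduction problem has not previously been shown to be uncomputable.

Section 2 fixes the framework. Section 3 encodes polynomial recurrences in link removal problems, and Section 4 proves the main results. Section 5 examines eventually time-periodic models. Section 6 gives a two-agent example, and Section 7 concludes.

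## 2 Preliminaries

### 2.1 Notation

The set of nonnegative integers is $\mathbb N_0$. For a real number $a$, we write $\langle a\rangle=\max\{1,|a|\}$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $\ell_2$-induced norm of a system, and $|\cdot|_\infty$ denotes the maximum norm of a vector. A sequence $z$ is *$q$-periodic* if $z(t+q)=z(t)$ for all $t\in\mathbb N_0$, and *eventually $q$-periodic* if this holds for all large $t$. A real quantity that depends on rational data is *computable* if an algorithm, given the data and a rational $\eta>0$, returns it to within $\eta$.

### 2.2 State-Space Representation

We use the framework of Farhood et al. (2015) and Abou Jaoude and Farhood (2017). Let $\mathcal G(V,E)$ be a finite directed graph. Vertex $k$ has a temporal state $x^{(k)}$, and link $(i,j)$ has a spatial state $x^{(ij)}$. The vectors $x_{\rm in}^{(k)}$ and $x_{\rm out}^{(k)}$ collect the spatial states entering and leaving $k$. All states are initially zero, and

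$$
\begin{aligned}
\begin{bmatrix}x^{(k)}(t+1)\\ x^{(k)}_{\rm out}(t+1)\end{bmatrix}
&=A^{(k)}(t)\begin{bmatrix}x^{(k)}(t)\\ x^{(k)}_{\rm in}(t)\end{bmatrix}+B^{(k)}(t)u^{(k)}(t),\\
y^{(k)}(t)&=C^{(k)}(t)\begin{bmatrix}x^{(k)}(t)\\ x^{(k)}_{\rm in}(t)\end{bmatrix}+D^{(k)}(t)u^{(k)}(t).
\end{aligned}\tag{1}
$$

As in those works, the matrices are real and uniformly bounded in $t$. We call their entries *gains* and the dimensions of the states *orders*. Any signal may have dimension zero.

The system is *strongly stable* if there are $\beta>0$ and uniformly bounded symmetric matrices $X^{(k)}(t),X^{(ij)}(t)\succ\beta I$ such that, for all $k$ and $t$,

$$
A^{(k)}(t)^T\operatorname{diag}\big(X^{(k)}(t+1),X^{(k)}_{\rm out}(t+1)\big)A^{(k)}(t)-\operatorname{diag}\big(X^{(k)}(t),X^{(k)}_{\rm in}(t)\big)\prec-\beta I .\tag{2}
$$

Here, $X^{(k)}_{\rm in}$ and $X^{(k)}_{\rm out}$ are block-diagonal, with one block $X^{(ij)}$ for each entering or leaving link.

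**Definition 1.** Let $r$ assign an order to every vertex and link. The *optimal error* $\mathcal E(G,r)$ is the infimum of $\|G-G_r\|$ over all strongly stable systems $G_r$ of the form (1) that have orders $r$ and the same graph, inputs, and outputs as $G$. A model $G_r$ is *exact* if $\|G-G_r\|=0$.

Models whose orders vary with time but never exceed $r$ are covered by padding with zeros.

A *scalar network* is a system on an acyclic graph with all temporal orders equal to zero and all spatial orders at most one. Every scalar network is strongly stable. To see this, number the vertices in topological order and take $X^{(ij)}=\lambda^{-i}$ with $\lambda$ large.

For $E_0\subseteq E$, a *model without $E_0$* is a model whose spatial orders are zero on $E_0$ and one elsewhere. Its temporal orders are arbitrary. It is *memoryless* if they are all zero. Our lower bounds allow arbitrary temporal orders, whereas the exact models in Sections 3–5 are memoryless.

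### 2.3 Counter Machines

A two-counter machine has states $1,\dots,J$ and configurations $\kappa=(j,k_1,k_2)$, with $k_1,k_2\in\mathbb N_0$. Each state $j<J$ carries one of two kinds of instruction. The first increments a counter and moves to a specified state. The second moves to one specified state if a given counter is zero, and otherwise decrements that counter and moves to another. The machine halts on reaching state $J$.

Thus, there are finitely many transitions. Each has a starting state, a guard (none, $k_a=0$, or $k_a\ge1$), and an increment $\Delta\in\mathbb Z^3$ that is added to $\kappa$. Exactly one transition is enabled in each configuration with $j<J$.

We use two results of Minsky (1967). First, the halting problem for Turing machines reduces to deciding whether a given two-counter machine halts from $(1,0,0)$. Second, there is a fixed two-counter machine for which halting from $(1,\nu,0)$, with $\nu\ge1$ given, is undecidable.

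## 3 Link Removal and Polynomial Recurrences

### 3.1 Construction of the Network

**Definition 2.** An *elementary equation* in the real sequences $z_1,\dots,z_n$ has the form $f=0$, where $f=\sum_\mu c_\mu m_\mu$ has at most three terms and the $c_\mu$ are nonzero integers. Each $m_\mu$ is a product of at most two factors $z_i(t+\tau)$ with $\tau\in\{0,1\}$. At most one term is constant, and no index $i$ occurs twice in $f$.

Let $\langle m_\mu\rangle$ be obtained by applying $\langle\cdot\rangle$ to each factor, and put $\langle f\rangle=\sum_\mu|c_\mu|\langle m_\mu\rangle$. An *$\eta$-solution* of a set $\mathcal F$ of elementary equations is a sequence $z$ such that $|f|\le\eta\langle f\rangle$ for all $f\in\mathcal F$ and $t\in\mathbb N_0$. A $0$-solution is called a *solution*.

The network is built from sources, relays, and channels. A *source* has a scalar input and no entering link, and we use the same symbol for the source and its input. A *relay* has one entering and one leaving link. A *channel* consists of two vertices: a *mixer*, whose only leaving link goes to a *hub*, which has no other entering link. Only sources have inputs, and each relay below is a new vertex.

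**Algorithm 1.** Given a finite set $\mathcal F$ of elementary equations and a subset $\mathcal F_0$, construct a graph, a set of links $E_0$, and an input-output map as follows.

1. For each unknown $z_i$, create sources $a_i,b_i$ and a channel whose mixer is linked directly from both. Create a *check vertex*, linked directly from this hub and through two relays from $b_i$.

2. For each $f\in\mathcal F$, create sources $g_f,h_f$ and put $\tau_f(g_f)=\tau_f(h_f)=0$. If $z_i(t+\tau)$ occurs in $f$, put $\tau_f(a_i)=\tau_f(b_i)=\tau$.

3. Let $\operatorname{head}(\mu)$ be $a_i$ if the first factor of $m_\mu$ is $z_i$, and $h_f$ if $m_\mu=1$. For each index $i$ in $f$, let $\operatorname{next}(i)$ be $a_j$ if $z_i$ is followed by $z_j$ in its term, and $h_f$ if $z_i$ is the last factor. Define the linear forms
$$
Q_f=g_f-\sum_\mu c_\mu\operatorname{head}(\mu),\qquad Q_{f,i}=b_i-\operatorname{next}(i).
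$$
Create a channel for each form. Link each source $s$ of the form to the mixer, directly if $\tau_f(s)=1$ and through one relay if $\tau_f(s)=0$.

4. Create a *test vertex* for $f$. Link it directly from the hubs of the forms of $f$. For each factor $z_i(t+\tau)$ in $f$, also link it from the hub of $z_i$, directly if $\tau=1$ and through one relay if $\tau=0$.

5. For each $f\in\mathcal F_0$, add a path through three relays from $g_f$ to the test vertex of $f$. The last links of these paths form $E_0$.

With inputs taken as zero at negative times, the outputs are as follows.

| Vertex | Time | Output |
|---|---|---|
| check vertex of $z_i$ | $t+3$ | $a_i(t)$ |
| hub of a form $Q$ of $f$ | $t+3$ | $Q$ evaluated at the values $s(t+\tau_f(s))$ |
| test vertex of $f$ | $t+4$ | $g_f(t)$ |

No other vertex has an output. The graph is acyclic, and all paths from a given source $s$ to a given output vertex have the same length. For the three rows of the table, this length is $3$, $3-\tau_f(s)$, and $4-\tau_f(s)$, respectively.

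### 3.2 Reduced Order Models

**Theorem 1.** *Suppose that $\mathcal F\setminus\mathcal F_0$ has a constant solution $\bar z\in\mathbb Z^n$. Then the map in Algorithm 1 is realized by an LTI scalar network $G$ with integer gains, and the following statements hold.*

*(a) Every bounded solution of $\mathcal F$ yields an exact memoryless model without $E_0$.*

*(b) Every model without $E_0$ with $\|G-G_r\|\le\epsilon\le1/250$ yields a bounded $9\epsilon$-solution of $\mathcal F$.*

*Both constructions preserve $q$-periodicity and eventual $q$-periodicity.*

*Proof.* We begin with (a). Let the sources, relays, and hubs forward what they receive. The mixer of each form computes that form, and its hub outputs it. The mixer of $z_i$ computes $P_i=a_i(t)-z_i(t)b_i(t)$, from which the check vertex recovers $a_i(t)=P_i+z_i(t)b_i(t)$.

Fix $f$ and suppress the time arguments. For a term $m_\mu=z_{i_1}\cdots z_{i_d}$, telescoping gives

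$$
\operatorname{head}(\mu)-m_\mu h_f=\sum_{l=1}^d z_{i_1}\cdots z_{i_{l-1}}\big(P_{i_l}+z_{i_l}Q_{f,i_l}\big).
$$

Consequently,

$$
g_f-f\,h_f=Q_f+\sum_\mu c_\mu\big(\operatorname{head}(\mu)-m_\mu h_f\big)\tag{3}
$$

is a linear combination of the signals that reach the test vertex at time $t+4$. Its coefficients are integer polynomials in $z(t)$ and $z(t+1)$. Since $f=0$, this combination equals the required output $g_f(t)$.

The gains at the first few time-steps that are not yet specified are set to zero. If $z$ is periodic, they are instead obtained by extending $z$ periodically to negative times. This proves (a). To realize $G$, apply the same construction to $\bar z$, except that the test vertices of $\mathcal F_0$ read $g_f$ from the paths in Step 5.

We now prove (b), using inputs in which each source emits at most one pulse. Fix an output vertex, and time the pulses so that their earliest possible arrivals there coincide. By the equality of path lengths, each vertex upstream has a well-defined arrival time. It receives nothing earlier, so its temporal state is still zero at that time. What it then sends or outputs is a linear function of what it receives at that time. The temporal states therefore play no role below.

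For pulses $a_i,b_i$ at time $t$, the hub of $z_i$ receives a scalar $\alpha_i(t)a_i+\beta_i(t)b_i$ at time $t+2$. For $a_i=1$ and $b_i=0$, the check vertex outputs $\gamma_i(t)\alpha_i(t)$ at time $t+3$. Each of $\alpha_i,\beta_i,\gamma_i$ is a product of two gains, and $|\gamma_i\alpha_i-1|\le\epsilon$. Hence, we may define

$$
z_i(t)=-\beta_i(t)/\alpha_i(t).
$$

This sequence is bounded because $|z_i|\le|\gamma_i\beta_i|/(1-\epsilon)$, and it inherits the periodicity properties of $G_r$.

Next, fix $f$ and $t$, and let each source $s$ involved in $f$ emit a pulse at time $t+\tau_f(s)$. The hub of a form $Q$ then outputs a form $\tilde Q$ in the *same* sources, because no other source has a path to it. Corresponding coefficients of $Q$ and $\tilde Q$ differ by at most $\epsilon$. In particular, $\tilde Q$ is not the zero form, so it is a nonzero multiple of the scalar that the hub receives.

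We choose pulses that make all these channels silent. Set $h_f=1$ and work through each term from its last factor to its first. Determine $b_i$ from $\tilde Q_{f,i}=0$, and put $a_i=z_ib_i$, with $z_i$ evaluated at the time at which it occurs in $f$. Finally, determine $g_f$ from $\tilde Q_f=0$. These choices are consistent because no index occurs twice in $f$.

Let $\omega=(1+\epsilon)/(1-\epsilon)$. Each ratio of two coefficients of $\tilde Q$ differs from the corresponding ratio for $Q$ by a factor in $[\omega^{-1},\omega]$. Therefore, $g_f=\sum_\mu\rho_\mu c_\mu m_\mu$ with $\rho_\mu\in[\omega^{-3},\omega^3]$, and

$$
|g_f-f|\le(\omega^3-1)\langle f\rangle.\tag{4}
$$

At most four pulses $a_i,b_i$ belong to term $\mu$, and each has modulus at most $\omega^2\langle m_\mu\rangle$. Thus, the input has squared norm at most $g_f^2+5\omega^4\langle f\rangle^2$.

Every hub feeding the test vertex receives zero at its arrival time, and the links in $E_0$ are absent. So $G_r$ outputs zero at the test vertex at time $t+4$, whereas $G$ outputs $g_f$. It follows that $g_f^2\le\epsilon^2(g_f^2+5\omega^4\langle f\rangle^2)$. Together with (4) and $\epsilon\le1/250$, this gives

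$$
|f|\le\Big(\omega^3-1+\frac{\sqrt5\,\omega^2\epsilon}{\sqrt{1-\epsilon^2}}\Big)\langle f\rangle\le(6.1+2.3)\,\epsilon\,\langle f\rangle\le 9\epsilon\langle f\rangle.\qquad\blacksquare
$$

The case $\epsilon=0$ shows that deleting a single link can express any polynomial recurrence.

**Corollary 1.** *From a nonzero integer polynomial $F$ in $2n$ variables, one can compute an LTI scalar network with integer gains and a link $e$ with the following property. An exact model without $e$ exists if and only if some bounded sequence in $\mathbb R^n$ satisfies $F(z(t),z(t+1))=0$ for all $t$. The equivalence also holds when both are required to be $q$-periodic, or eventually $q$-periodic.*

*Proof.* Evaluate $F$ one operation at a time. Introduce a new unknown for each intermediate value, using equations of the forms $z_i(t)=z_j(t+\tau)$, $z_i=c$, $z_i=z_j+z_k$, and $z_i=z_jz_k$. Copies keep the indices in each equation distinct. Let $\mathcal F_0$ consist of the one equation that sets the final value to zero. Setting the original unknowns to zero gives a constant integer solution of the other equations, so Theorem 1 applies. $\blacksquare$

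## 4 Error Bounds

### 4.1 Piecewise Linear Recurrences

Theorem 1 controls relative errors, which become bounded additive errors after taking logarithms. We therefore consider constraints on real sequences $\ell_i$ of four types, imposed at every time-step:

- (C1) $\ell_i(t)=\ell_j(t+\tau)$, with $\tau\in\{0,1\}$;
- (C2) $\ell_i(t)=\ell_j(t)+\ell_k(t)$;
- (C3) $\min\{\ell_i(t),\ell_j(t)\}=0$;
- (C4) $\ell_i(t)=6M$, with $M$ a positive integer.

The indices within each constraint are distinct. An *exact solution* is nonnegative and satisfies all the constraints. An *approximate solution* has $\ell_i\ge-2$ for all $i$, satisfies (C1), (C2), and (C4) to within $1$, and has $\min\{\ell_i,\ell_j\}\le2$ in (C3). A set of constraints is *sparse* if each variable occurs in at most three constraints, at most one of which has type (C3).

To a set $\mathcal C$ of constraints, we associate a set $\mathcal F(\mathcal C)$ of elementary equations. Each $\ell_i$ contributes three unknowns $\zeta_i,\xi_i,\xi_i'$ and the equations

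$$
\xi_i'-\xi_i=0,\qquad \zeta_i-\xi_i\xi_i'-1=0.\tag{5}
$$

Constraints of the four types contribute, respectively,

$$
\zeta_i(t)-\zeta_j(t+\tau)=0,\qquad \zeta_i-\zeta_j\zeta_k=0,\qquad \xi_i\xi_j=0,\qquad \zeta_i-2^M=0.\tag{6}
$$

Let $\mathcal F_0$ consist of the equations that come from (C4). All the others have the constant solution $\zeta_i=1$, $\xi_i=\xi_i'=0$. Theorem 1 thus gives an LTI scalar network $G_{\mathcal C}$, with one link in $E_0$ for each constraint of type (C4).

**Lemma 1.** *A $q$-periodic exact solution of $\mathcal C$ yields a $q$-periodic exact memoryless model of $G_{\mathcal C}$ without $E_0$. Conversely, a model without $E_0$ with error at most $1/250$ yields a bounded approximate solution of $\mathcal C$, which is eventually $q$-periodic if the model is.*

*Proof.* For the first claim, put $\zeta_i=2^{\ell_i/6}$ and $\xi_i=\xi_i'=\sqrt{\zeta_i-1}$, and use Theorem 1(a).

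For the second, Theorem 1(b) gives a bounded $\eta$-solution with $\eta=0.036$. Drop the index in (5) and put $Z=1+\xi^2$. The first equation gives $|\xi'-\xi|\le\eta(2\langle\xi\rangle+|\xi'-\xi|)$, so $|\xi'-\xi|\le0.075\langle\xi\rangle$. Hence, $|\xi\xi'-\xi^2|\le0.075Z$ and $\langle\xi\rangle\langle\xi'\rangle\le1.075Z$. Since $\langle\zeta\rangle\le Z+|\zeta-Z|$, the second equation gives

$$
|\zeta-Z|\le0.075Z+\eta\,(3.075Z+|\zeta-Z|).
$$

Therefore,

$$
0.8\,(1+\xi_i^2)\le\zeta_i\le1.2\,(1+\xi_i^2).\tag{7}
$$

Define $\ell_i=6\log_2\zeta_i$. These sequences are bounded, and $\ell_i\ge-2$.

The first, second, and fourth equations in (6) have the form $\zeta_i-m=0$ with $m>0$. By (7), $\langle\zeta_j\rangle\le1.25\,\zeta_j$ for every $j$, so $|\zeta_i-m|\le1.25^2\eta\,(\zeta_i+m)$. Both $\zeta_i/m$ and $m/\zeta_i$ are then below $1.12<2^{1/6}$. Thus, (C1), (C2), and (C4) hold to within $1$.

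Finally, $|\xi_i\xi_j|\le\eta\langle\xi_i\rangle\langle\xi_j\rangle$ implies $\min\{\xi_i^2,\xi_j^2\}\le\eta$. By (7), $\min\{\zeta_i,\zeta_j\}<1.25<2^{1/3}$, so $\min\{\ell_i,\ell_j\}\le2$. $\blacksquare$

A *rule* for a vector sequence $v$ is a finite list of homogeneous linear equations and non-strict inequalities, with integer coefficients, in $v=v(t)$ and $v^+=v(t+1)$. It holds *to within $K$* if none of them is violated by more than $K$.

**Lemma 2.** *From a finite list of rules, one can compute a positive integer $K$ and a sparse set of constraints of types (C1)–(C3) with the following properties. The variables include the components of $v$, each occurring in at most two constraints. Every nonnegative $q$-periodic $v$ that obeys some rule at each time-step extends to a $q$-periodic exact solution. In every approximate solution, $v$ obeys some rule to within $K$ at each time-step.*

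*Proof.* At first, ignore sparsity and allow repeated indices. Introduce variables for $v^+$ by (C1), and write each equation in a rule as two inequalities. Each inequality then has the form $L_1\ge L_2$, where $L_1$ and $L_2$ have nonnegative integer coefficients.

For rule number $a\in\{1,\dots,R\}$, introduce a variable $D_a$. For each inequality in that rule, introduce a variable $S$ and impose

$$
L_1+D_a=L_2+S.\tag{8}
$$

Both sides are formed by repeated use of (C2) and equated by (C1). Next, put $N_1=D_1$, and for $2\le a\le R$ impose

$$
N_{a-1}=N_a+U_a,\qquad D_a=N_a+U_a',\qquad \min\{U_a,U_a'\}=0.\tag{9}
$$

These constraints say that $N_a=\min\{N_{a-1},D_a\}$. Impose also $\min\{N_R,N_R\}=0$.

To obtain sparsity and distinct indices, give each occurrence of a variable its own copy. Join the copies in a chain by (C1), and identify the original variable with the first copy.

If $v$ is nonnegative and obeys some rule at each time-step, let $D_a$ be the largest violation in rule $a$, or zero if there is none. This determines nonnegative values for all the other variables, as functions of $v$ and $v^+$, with $N_R=0$.

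In an approximate solution, each equation in (8) and (9) holds up to an error bounded by a computable constant, since it is obtained by adding a known finite list of constraints that each hold to within $1$. Likewise, $|\min\{U_a,U_a'\}|$ and $N_R$ have computable upper bounds. By (9), so does $\min_aD_a$. For a minimizing $a$, equation (8) and $S\ge-2$ give $L_1-L_2\ge-K$ for every inequality in rule $a$, with $K$ computable. $\blacksquare$

### 4.2 Simulation with Bounded Errors

Consider a machine started from $\kappa_0=(1,\nu,0)$. We represent a configuration $\kappa$ by a scale $s>0$ and the vector $p=(p_0,p_1,p_2)=s\kappa$. The scale doubles at every step, which makes the relative effect of bounded errors summable.

A transition with starting state $j$ and increment $\Delta$ gives the *step rule*

$$
p_0=js,\qquad s^+=2s,\qquad p^+=2(p+s\Delta),\tag{10}
$$

together with $p_a=0$ if its guard is $k_a=0$, or $p_a\ge s$ if its guard is $k_a\ge1$. There is also a *reset rule*,

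$$
p_0=Js,\qquad p^+=s^+\kappa_0.\tag{11}
$$

**Lemma 3.** *Let $K>0$. Suppose that a bounded sequence $(s,p)$ obeys a step rule or the reset rule to within $K$ at each time-step, and that $s(t)>K(J+\nu+6)$ for all $t$. Then the machine halts from $\kappa_0$. If it halts after $T$ transitions and $s$ is eventually $q$-periodic, then $q>T$.*

*Proof.* Select one such rule at each time-step. Under a step rule, $s^+-K\ge2(s-K)>0$. Since $s$ is bounded, the reset rule is selected infinitely often.

Count time from the instant just after a reset, and let $\kappa_n$ be the configurations of the machine. Suppose that the first $n$ selected rules are those of the first $n$ transitions of the machine. Put $e_i=p(i)-s(i)\kappa_i$ for $i\le n$. Then $|e_0|_\infty\le K$. For $i<n$, rule (10) and $|\kappa_{i+1}|_\infty\le J+\nu+i+1$ give

$$
|e_{i+1}|_\infty\le2|e_i|_\infty+K(J+\nu+i+2).
$$

Hence,

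$$
|e_n|_\infty\le2^nK\Big(1+\sum_{i\ge0}\frac{J+\nu+i+2}{2^{i+1}}\Big)=2^nK(J+\nu+4).
$$

On the other hand,

$$
s(n)\ge2^n(s(0)-K)>2^nK(J+\nu+5)\ge|e_n|_\infty+K.
$$

Divide the state condition and the guard of the rule selected at time $n$ by $s(n)$. The last inequality shows that $\kappa_n$ violates them by less than one. Since $\kappa_n$ is an integer vector, it satisfies them exactly. The selected rule is therefore the next transition of the machine if the state is below $J$, and the reset rule if the state is $J$.

By induction, the selected rules follow the machine until it halts. Another reset does occur, so the machine halts. Between consecutive resets, $s$ increases strictly through $T+1$ values. Choosing these resets in the periodic part of $s$ gives $q\ge T+1$. $\blacksquare$

### 4.3 Main Results

**Theorem 2.** *From a two-counter machine, one can compute an LTI scalar network $G$ and a link $e$ with the following properties. All paths have length at most $4$, all in-degrees and out-degrees are at most $7$, the gains are integers of modulus at most $2$, and $1\le\|G\|\le\sqrt{15}$. Moreover:*

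*(a) If the machine does not halt from $(1,0,0)$, then every model without $e$ satisfies*
$$
\|G-G_r\|>1/250>10^{-3}\|G\|.
$$

*(b) If it halts after $T$ transitions, then there is an exact memoryless model without $e$ of period $T+1$. Every eventually $q$-periodic model without $e$ with $q\le T$ has error above $1/250$.*

*Proof.* Take the step rules and the reset rule with $\nu=0$. Introduce a variable $w$ and add the inequality $s\ge w$ to every rule. Lemma 2, applied to $v=(s,p,w)$, gives a set of constraints and a constant $K$. Choose $d$ with $3\cdot2^d>K(J+7)$, and append the constraints

$$
w_0=6,\qquad w_i'=w_i,\quad w_{i+1}=w_i+w_i'\quad(0\le i<d),\qquad w=w_d.\tag{12}
$$

The resulting set $\mathcal C$ is sparse and has exactly one constraint of type (C4). Let $G=G_{\mathcal C}$ and $E_0=\{e\}$.

Suppose that the machine halts after $T$ transitions. Put $w=6\cdot2^d$, $s(n)=2^nw$, and $p(n)=s(n)\kappa_n$ for $0\le n\le T$, and repeat these values with period $T+1$. Lemmas 2 and 1 give the exact model in (b).

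Conversely, suppose that a model without $e$ has error at most $1/250$. Lemma 1 gives a bounded approximate solution of $\mathcal C$. By (12), $w_0\ge5$ and $w_{i+1}\ge2w_i-2$, so $w\ge w_d-1>3\cdot2^d$. By Lemma 2, some rule holds to within $K$ at each time-step. In particular, $s\ge w-K>K(J+6)$. Lemma 3 now proves (a) and the rest of (b).

It remains to verify the properties of $G$. By sparsity, each unknown occurs in at most four of the equations (5)–(6), and each equation involves at most three unknowns. The bounds on path lengths and degrees follow from Algorithm 1. The bound on the gains follows from (3), since $\bar z$ has entries in $\{0,1\}$ and $|c_\mu|\le2$. The check vertices give $\|G\|\ge1$.

Each output is a linear form $\sum_sc_su_s$ in delayed inputs. Call $W=\sum_s|c_s|$ its weight. Since $|\sum_sc_su_s|^2\le W\sum_s|c_s|u_s^2$, the number $\|G\|^2$ is at most the maximum, over the sources $s$, of the sum of $W|c_s|$ over all outputs.

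The forms $Q_{f,i}$ have weight $2$. The form $Q_f$ has weight $4$ for the second equation in (5) and for the single equation $\zeta_i-2=0$, and weight at most $3$ otherwise. The sum for a source $a_i$, including its check vertex, is thus at most $4+4+3+3+1=15$. The sums for $b_i$, $g_f$, and $h_f$ are at most $8$, $5$, and $10$. $\blacksquare$

In the next statement, $r$ denotes the orders of $G$ with the order of $e$ changed to zero.

**Corollary 2.** *The optimal error is not computable on the instances of Theorem 2. More precisely:*

*(a) For every computable upper bound $U\ge\mathcal E(G,r)$, some instance has $\mathcal E(G,r)=0$ and $U>10^{-3}\|G\|$.*

*(b) For every computable lower bound $L\le\mathcal E(G,r)$, some instance has $L\le0$ and $\mathcal E(G,r)>10^{-3}\|G\|$.*

*(c) No computable function of the number of vertices bounds the least period needed for error at most $1/250$ on the instances that have an exact periodic model.*

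*Proof.* If (a) failed, then $U\le10^{-3}\sqrt{15}<0.0039$ for halting machines and $U\ge0.004$ for the others, which would decide halting. If (b) failed, then $L>0$ would hold exactly for the machines that do not halt. These machines could then be enumerated, which would again decide halting. A bound as in (c) would give a computable bound on the halting time. $\blacksquare$

Part (a) applies to the BT error bound under any algorithm for choosing the generalized gramians, and equally to any other computable bound. Part (b) rules out a counterpart of $\sigma_{r+1}$. Next, we show that the graph need not vary.

**Theorem 3.** *There are a fixed acyclic graph and a fixed pair of links $E_0$ for which no algorithm, given an LTI scalar network on this graph with integer gains, distinguishes the following cases: there is an exact periodic memoryless model without $E_0$; every model without $E_0$ has error above $1/250$.*

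*Proof.* Use the fixed machine of Section 2.3, and let $v=(s,p,w,w')$. Replace (11) by the rule

$$
p_0=Js,\qquad s^+=w,\qquad p^+=(s^+,w',0),\tag{13}
$$

and add $s\ge w$ to every rule. The constraints and the constant $K$ from Lemma 2 do not depend on $\nu$. Given $\nu\ge1$, put $K'=(\nu+1)(K+1)$ and choose an integer $M$ with $6M-1-K>K'(J+\nu+6)$. Append the two constraints $w=6M$ and $w'=6\nu M$. The numbers $\nu$ and $M$ affect two gains of $G_{\mathcal C}$, but not its graph.

If the machine halts from $(1,\nu,0)$, then an exact periodic model is obtained as in Theorem 2. Conversely, in an approximate solution, $|w'-\nu w|\le\nu+1$. So whenever (13) holds to within $K$, rule (11) holds to within $K'$. Also, $s\ge6M-1-K$. By Lemmas 1–3, with $K'$ in Lemma 3, a model with error at most $1/250$ exists only if the machine halts. $\blacksquare$

The gap in Theorem 3 is absolute rather than relative, since $\|G\|$ grows with $\nu$.

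## 5 Eventually Time-Periodic Models

Abou Jaoude and Farhood (2017) obtain periodic solutions of (2) by averaging. Averaging does not apply to reduced order models, because their input-output maps do not form a convex set. A pigeonhole argument can replace it, at the price of a longer period and a small loss of accuracy.

For an integer $b\ge2$, let $\Theta_b$ be the set of tuples $\theta=(A^{(k)},B^{(k)},C^{(k)},D^{(k)})_{k\in V}$ with orders $r$ such that

$$
\|A^{(k)}\|\le1-1/b,\qquad \|B^{(k)}\|,\ \|C^{(k)}\|,\ \|D^{(k)}\|\le b .
$$

Let $\mathcal E_b(G,r)$ be the optimal error over models with $\theta(t)\in\Theta_b$ for all $t$. Such models satisfy (2) with $X=I$. Conversely, the change of coordinates $x\mapsto X^{1/2}x$ places any strongly stable model in some $\Theta_b$. Thus, $\mathcal E_b(G,r)$ decreases to $\mathcal E(G,r)$ as $b\to\infty$.

**Theorem 4.** *Let $G$ be a strongly stable LTI system with rational gains on an arbitrary finite graph. Then $\mathcal E_b(G,r)$ is computable from $(G,r,b)$, and $\mathcal E(G,r)$ equals the infimum of the error over periodic models. For rational $\gamma$, deciding whether $\mathcal E(G,r)<\gamma$ is many-one equivalent to the halting problem.*

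*Proof.* Let $H=G-G_r$, with impulse response $H(t,t')$. The global state matrix of $G_r$ is block-diagonal up to row and column permutations, so its norm is at most $1-1/b$. A decay rate for $G$ is found from its global Lyapunov equation. We can therefore compute $c$ and $\rho<1$ such that $\|H(t,t')\|\le c\rho^{t-t'}$ for all $t\ge t'$ and all sequences in $\Theta_b$.

Let $\Pi_a$ be the projection onto the times in $[a,a+L)\cap\mathbb N_0$, and put $H_a=\Pi_aH\Pi_a$. The operator $L^{-1}\sum_{a>-L}H_a$ has impulse response $\max\{0,1-(t-t')/L\}\,H(t,t')$. Its norm is at most $\sup_a\|H_a\|$, by the Cauchy–Schwarz inequality and $\sum_{a>-L}\Pi_a=LI$. For $a<0$, the operator $H_a$ is a compression of $H_0$. Hence,

$$
\sup_{a\ge0}\|H_a\|\le\|H\|\le\sup_{a\ge0}\|H_a\|+\frac{c\rho}{L(1-\rho)^2}.\tag{14}
$$

Given $\eta>0$, choose $L$ so that the last term is at most $\eta$.

Since $G$ is LTI, the entries of $H_a$ are fixed polynomials in the window $(\theta(a),\dots,\theta(a+L-1))$. We can thus compute a finite set $\Theta'\subset\Theta_b$ of rational tuples such that rounding each $\theta(t)$ to $\Theta'$ changes every $\|H_a\|$ by at most $\eta$.

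Put $q_0=|\Theta'|^L$. A rounded sequence has equal windows at two positions $a_1<a_2\le q_0$. Repeating its segment on $[a_1,a_2)$ gives a periodic sequence, all of whose windows occur in the rounded sequence.

Let $m$ be the minimum of $\max_a\|H_a\|$ over the finitely many sequences in $\Theta'$ with period at most $q_0$. This number is computable. The preceding argument and (14) give $m\le\mathcal E_b+\eta$. Also by (14), a minimizing periodic model has error at most $m+\eta$. Hence, $|m-\mathcal E_b|\le\eta$, and periodic models approach $\mathcal E_b$. Letting $b\to\infty$ proves the second claim.

Finally, $\mathcal E<\gamma$ if and only if $\mathcal E_b<\gamma$ for some $b$. When true, this can be confirmed in finite time, so the problem reduces to halting. Theorem 2 gives the opposite reduction. $\blacksquare$

The exact models in Theorem 2 have gains that are doubly exponential in the halting time. Theorem 4 shows that a gap of this kind requires gains with no computable bound. For exact reduction, however, neither periodicity nor a gain bound removes the difficulty.

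**Theorem 5.** *(a) There are an LTI scalar network with integer gains and a link $e$ such that an exact model without $e$ exists, but no such model is eventually periodic.*

*(b) Given an LTI scalar network with integer gains, a link $e$, and an integer $b$, it is undecidable whether there is an exact, eventually periodic, memoryless model without $e$ whose gains have modulus at most $b$.*

*Proof.* The number $\lambda=(3+4\mathrm i)/5$ has modulus one. It is not an algebraic integer, so it is not a root of unity. We represent a complex unknown $\chi$ by two real unknowns. Conjunctions and disjunctions of real polynomial equations are combined into one equation by sums of squares and by products. Part (a) then follows from Corollary 1, applied to $|\chi|^2=1$ and $\chi^+=\lambda\chi$.

For (b), take a two-counter machine and unknowns $j,y_1,y_2,y_1',y_2',\chi$. Require $y_a^2+(y_a')^2=1$ and $|\chi|^2=1$ at all times. At each time-step, require also one of the following alternatives.

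- For some transition, $j$ is its starting state, $j^+$ is its target state, $y_a^+=2^{-\Delta_a}y_a$ for both counter increments $\Delta_a$, and $\chi^+=\lambda\chi$. If the guard is $k_a=0$, then $y_a=1$.
- A reset occurs: $j=J$ and $j^+=y_1^+=y_2^+=\chi^+=1$.

An eventually periodic solution must contain infinitely many resets, because $\lambda$ is not a root of unity. After a reset, it follows the machine from $(1,0,0)$, with $y_a=2^{-k_a}$. Indeed, decrementing a zero counter is excluded by $|y_a^+|\le1$. Hence, the machine halts.

Conversely, a halting run gives a periodic solution with entries bounded by $J$. The gains of the resulting exact model are known polynomials in these entries. They are therefore bounded by an integer $b$ that can be computed from the machine alone. Corollary 1 completes the reduction. $\blacksquare$

## 6 Illustrative Example

The way in which a recurrence arises can be seen with two agents and one scalar link $(1,2)$. Agent 1 has the input $u$, agent 2 has the output $y$, and

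$$
y(t)=u(t-1)+u(t-2)+u(t-3).
$$

This map has an LTI realization with temporal orders $(2,1)$, in which agent 1 stores two past inputs and sends the sum. We seek a model with temporal orders $(1,1)$.

The transfer function of an LTI model with these orders is a delay times a product of two real rational functions of degree at most one. Its finite zeros are real. The required transfer function $(\lambda^2+\lambda+1)/\lambda^3$ has nonreal zeros, so no LTI model is exact.

Now consider the LTV model

$$
\begin{aligned}
x^{(1)}(t+1)&=u(t), & x^{(12)}(t+1)&=u(t)+z(t)\,x^{(1)}(t),\\
x^{(2)}(t+1)&=x^{(12)}(t), & y(t)&=x^{(12)}(t)+\big(1-z(t-1)\big)x^{(2)}(t).
\end{aligned}
$$

Its output is $u(t-1)+u(t-2)+z(t-2)\big(1-z(t-1)\big)u(t-3)$. The model is therefore exact precisely when

$$
z(t)\big(1-z(t+1)\big)=1\quad\text{for all } t\in\mathbb N_0 .
$$

This is the classical Riccati recurrence for factoring a second-order difference operator. It has no real constant solution, but it has the $3$-periodic solution $2,\tfrac12,-1,2,\dots$. The resulting model satisfies (2) with $X^{(1)}=9$, $X^{(12)}=2$, and $X^{(2)}=1$. Thus, a state that no LTI model can spare is removed exactly with period three.

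## 7 Conclusion

For LTI systems over directed graphs, the optimal error of structure-preserving reduction by uniformly bounded LTV models equals that of reduction by periodic models, and it is not computable. Computable error bounds for this problem can therefore not be tight up to a finite factor in general. Prescribing a gain bound and a stability margin restores computability of the optimal error. The constant $10^{-3}$ has not been optimized, and the fixed graph in Theorem 3 is large. The smallest number of subsystems for which the optimal error is uncomputable remains open.
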